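\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_P}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CH}{\mathbf{CH}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{\LARGE\bf The Size of Universal Mealy Machines for Implicit Controlled Invariant Sets of Discrete-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the automaton-based method of Liu, Anevlavis, Ozay and Tabuada, a Mealy machine is fixed first, and only its outputs are fitted to the system and the safe set. We determine, to leading order in the exponent, how many states one machine needs in order to return a nonempty invariant set for every feasible problem. We consider linear systems with $A^h=0$, measurable disturbances with $K$ vertices, and bounded polytopic safe sets, relaxed a fraction $\eps$ of the way toward the set allowed by the input constraints alone. The answer is $K^{(1+o(1))h/\eps}$ as $\eps\to0$, and the tree-structure machine attains it. For each $\eta\in(0,1)$ and all small $\eps$, the lower bound $K^{(1-\eta)h/\eps}$ holds on a single controllable system whose dimension does not depend on $\eps$. Yet each safe set used in the proof is handled exactly by some machine of size polynomial in $1/\eps$, for fixed $\eta,K,h$. On the same system, any affine parameterization of causal policies that is fixed before the safe set needs more than $\exp(\eps^{-(1-\eta)})$ parameters, even with unlimited memory.
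\end{abstract}

\section{Introduction}

A constrained system can be operated safely forever exactly from those states that lie in a Robust Controlled Invariant Set (RCIS). The classical iteration for the Maximal RCIS \cite{bertsekas} need not terminate, and it becomes expensive as the dimension grows. This has led to implicit methods, which write down a polytope in a lifted space whose projection is an RCIS \cite{twomoves,wintenberg,closedform}.

Liu, Anevlavis, Ozay and Tabuada \cite{source} obtain such a polytope from a Mealy machine that reads the disturbances. The transitions of the machine are fixed by the user, and its outputs are the lifted variables. They propose two families, the simple loop and the tree structure. Neither uses the system matrices or the safe set, so no search over machines is needed. The tree structure gives the larger sets in their experiments, but it stores the last $L$ disturbances and so has exponentially many states. The best choice of machine is left open in \cite{source}. It is natural to hope that a machine which compresses the past, or a union of many small machines, could give the same guarantee with far fewer states. We show that none does.

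Earlier guarantees for invariant set computation are positive results. Eventually periodic inputs are complete without disturbances and weakly complete with them \cite{closedform}. A set iteration yields an invariant outer approximation of the Maximal RCIS after an arbitrarily small relaxation of the constraints \cite{rungger}. For a fixed problem satisfying an interior condition, backward reachable sets of an RCIS converge exponentially to the Maximal RCIS \cite{liuozay}. Lower bounds from invariance entropy \cite{colonius,yuceel} concern the information needed for one given problem. Memory structures that serve a whole class of problems have been studied for games on finite graphs \cite{bouyer}, and De Bruijn graphs play such a role in the stability analysis of switched systems \cite{ahmadi}. We are not aware of an earlier lower bound on the size of a machine that serves all feasible problems in the framework of \cite{source}.

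For systems with $A^h=0$, $K$ disturbance vertices and bounded polytopic safe sets, and with the relaxation of Definition~\ref{def:relax}, this work makes three contributions:\\
\hspace*{2mm}1) The tree structure of depth $L\ge h$ recovers the entire Maximal RCIS after a relaxation of $h/L$, in every dimension.\\
\hspace*{2mm}2) For each $\eta\in(0,1)$ and small $\eps$, every machine with at most $K^{(1-\eta)h/\eps}$ states returns the empty set on some feasible problem relaxed by $\eps$. The system is fixed, and only the safe set depends on the machine and on $\eps$. Thus the tree structure is asymptotically optimal in the worst case, including the constant in the exponent. This is the main result.\\
\hspace*{2mm}3) On the same system, a lower bound of $\exp(\eps^{-(1-\eta)})$ holds for the number of parameters of any affine family of causal policies chosen before the safe set.

The lower bound has to overcome two obstacles. A system of fixed dimension holds only $O(\log(1/\eps))$ bits at resolution $\eps$, so it cannot store the history that the machine is supposed to need. Also, the initial state of the machine may be chosen after the safe set, so a disjoint union of small machines defeats any short list of examples that are individually easy. Our safe sets force the input to track a short hash of a long history. The tracking survives the relaxation for almost $h/\eps$ steps, and there are enough hash functions to defeat all initial states at once.

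Section~\ref{sec:prelim} formulates the problem. Sections~\ref{sec:tree} and~\ref{sec:lower} give the upper and lower bounds, Section~\ref{sec:affine} treats affine parameterizations, and Section~\ref{sec:concl} concludes. All proofs are collected in the Appendix.

\noindent\textbf{Notation:} Sums of sets are Minkowski sums, $\CH$ is the convex hull, and $\Ball$ is the closed unit ball of $\|\cdot\|_\infty$. We write $d(a:b)$ for the word $d(a)\cdots d(b)$ and $\Zp$ for the integers modulo $P$. The plane $\R^2$ is identified with $\mathbb{C}$ when convenient.

\section{Preliminaries}\label{sec:prelim}

Consider the system
\begin{align}\label{eq:sys}
\Sigma:\ x(t+1)=Ax(t)+Bu(t)+d(t),
\end{align}
with $x\in\R^n$, $u\in\R^m$ and $d\in D$, and a safe set $S\subset\R^{n+m}$. The disturbance is measurable, so $u(t)$ may depend on $d(0:t)$. A trajectory is \emph{safe for $S$} if $(x(t),u(t))\in S$ for all $t\ge0$.

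\noindent\textbf{Assumption 1:} $A^h=0$ for a given integer $h\ge1$.

\noindent\textbf{Assumption 2:} $S$ is a bounded polytope, and $D$ consists of the $K\ge2$ vertices of a polytope.

This is the setting of \cite{source} with a bounded safe set. Every controllable system meets Assumption~1, for some $h$, after a preliminary feedback. We label the elements of $D$ by the letters $0,\dots,K-1$, so that one machine can be connected to different systems.

\begin{definition}[RCIS]
A set $C\subseteq\R^n$ is an RCIS within $S$ if for all $x\in C$ and $d\in D$ there is $u$ with $(x,u)\in S$ and $Ax+Bu+d\in C$. The union of all such sets is the Maximal RCIS $C_{max}(S)$. The problem $(\Sigma,S)$ is \emph{feasible} if $C_{max}(S)\ne\emptyset$.
\end{definition}

\begin{definition}[Mealy machine and its RCIS \cite{source}]
A Mealy machine $\M$ has a finite state set $Q$, a transition function $\mathcal{T}:Q\times D\to Q$, a finite set $\Theta$ of output symbols, and an output function $o:Q\times D\to\Theta$. A parameter $\theta$ assigns a vector $\theta_a\in\R^m$ to each $a\in\Theta$ and defines the controller
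\begin{align*}
s(t+1)=\mathcal{T}(s(t),d(t)),\qquad u(t)=\theta_{o(s(t),d(t))}.
\end{align*}
We denote by $C(\M,S)$ the convex hull of the states $x(0)$ for which some $\theta$ and some $s(0)\in Q$ make all closed-loop trajectories safe for $S$.
\end{definition}

The set $C(\M,S)$ is an RCIS within $S$ \cite[Prop.~1 and Thm.~1]{source}, and it is the set that Algorithm~1 of \cite{source} represents implicitly. We do not require $\M$ to be connected.

\subsection{Problem Setup}

We measure the conservatism of a machine by how much the safe set must be relaxed before the machine succeeds.

\begin{definition}[Relaxed safe set]\label{def:relax}
Let $X_0$ and $U$ be the projections of $S$ onto the state and the input. Let $X$ be the convex hull of all states reachable from $X_0$, in zero or more steps, with inputs in $U$ and disturbances in $D$. Put $Z=X\times U$ and
\begin{align}
S_\eps=(1-\eps)S+\eps Z,\qquad 0\le\eps\le1.
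\end{align}
\end{definition}

The set $X$ is a polytope because the $t$-step reachable set is the same for all $t\ge h$. Since $S\subseteq Z$, the polytopes $S_\eps$ increase from $S_0=S$ to $S_1=Z$. Within $Z$, every input sequence in $U$ is safe from $X_0$. The input set $U$ itself is never enlarged, and $\eps$ does not depend on the choice of state or input coordinates. We also treat the relaxation $S+\sigma\Ball$, of the kind used in \cite{rungger}. If $Z\subseteq\Ball$, then
\begin{align}\label{eq:ball}
S_\eps\subseteq S+2\eps\Ball.
\end{align}

\begin{definition}[Universal machine]
Given $K$ and $h$, a machine $\M$ is \emph{$\eps$-universal} if $C(\M,S_\eps)\neq\emptyset$ for every feasible problem satisfying Assumptions~1 and~2.
\end{definition}

\noindent\textbf{Problem 1:} Find the least number $N^*(\eps)$ of states of an $\eps$-universal machine.

\section{A Guarantee for the Tree Structure}\label{sec:tree}

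The tree-structure machine $\M_L$ of \cite{source} has as states the words over $D$ of length at most $L$. It appends each new disturbance to its state and drops the oldest letter if the length exceeds $L$. Its output symbol is the new state. It has fewer than $2K^L$ states.

\begin{theorem}\label{thm:upper}
Under Assumptions~1 and~2, for every $L\ge h$,
\begin{align*}
C_{max}(S)\subseteq C(\M_L,S_{h/L}).
\end{align*}
In particular, $N^*(\eps)\le 2K^{\lceil h/\eps\rceil}$ for $0<\eps\le1$.
\end{theorem}

The proof averages $L$ copies of a safe policy that are restarted at staggered times. Such averaging over shifts is a classical device, familiar from F{\o}lner's criterion \cite{folner}.

\section{A Lower Bound for All Mealy Machines}\label{sec:lower}

Let $\bar d_i=(\cos\frac{2\pi i}{K},\sin\frac{2\pi i}{K})$ for $0\le i<K$. For $m\ge3$, the \emph{delay chain} $\Sigma_{m,h,K}$ has state $x=(x_1,\dots,x_h)$, with each $x_i\in\R^m$, and dynamics
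\begin{align}\label{eq:chain}
\begin{split}
x_1(t+1)&=u(t)+(0,\bar d_{d(t)}),\\
x_{i+1}(t+1)&=x_i(t),\qquad 1\le i<h.
\end{split}
\end{align}
Here $d(t)$ is a letter, and it affects the last two coordinates of $x_1$. The system is controllable and satisfies $A^h=0$.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there are $m=O(\eta^{-2}\log(2/\eta))$ and $\eps_0>0$, depending only on $\eta$, with the following property. Let $K\ge2$, $h\ge1$ and $0<\eps\le\eps_0$, and let $\M$ be any machine with
\begin{align*}
|Q|\le K^{(1-\eta)h/\eps}.
\end{align*}
Then $\Sigma_{m,h,K}$ has a polytopic safe set $S$, with $Z\subseteq\Ball$, such that:
\begin{enumerate}
\item[(a)] $C(\M',S)\ne\emptyset$ for some machine $\M'$ with at most $(K\eps^{-37/\eta})^h$ states, so the problem is feasible;
\item[(b)] $C(\M,S_\eps)=\emptyset$;
\item[(c)] $C(\M,S+\frac{\eps}{3}\Ball)=\emptyset$, provided that $\eps$ is also below a positive threshold $\eps_1(\eta,K,h)$.
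\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, with \eqref{eq:ball} and $\eta\to0$, give the following answer to Problem~1.

\begin{corollary}
For fixed $K\ge2$ and $h\ge1$,
\begin{align*}
\lim_{\eps\to0}\ \eps\log_K N^*(\eps)=h.
\end{align*}
If instead the problems satisfy $Z\subseteq\Ball$ and are relaxed to $S+\sigma\Ball$, then as $\sigma\to0$ the least number of states lies between $K^{(1-o(1))h/(3\sigma)}$ and $2K^{\lceil2h/\sigma\rceil}$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:upper} recovers all of $C_{max}(S)$, whereas Theorem~\ref{thm:lower} excludes even one safe initial state. The two tasks therefore have the same leading exponent. Part (c) shows that the failure persists for full-dimensional safe sets with a margin in every direction.
\end{remark}

The rest of this section constructs $S$. Fix $\eta$ and set
\begin{align}\label{eq:par}
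\begin{gathered}
J=\lceil8/\eta\rceil,\quad \beta=1/J,\quad T=\lfloor(1-2\beta)/\eps\rfloor,\\
P=\lceil T^\beta\rceil,\quad\lambda=T^{-\beta/2},\quad\zeta=e^{2\pi\mathrm{i}/P}.
\end{gathered}
\end{align}
From now on $T$ is assumed to be large in terms of $\eta$ alone, which defines $\eps_0$. In particular, $P\ge J$. Terms $o(1)$ tend to zero as $T\to\infty$ with $\eta$ fixed, uniformly in all other data. Statements about $S+\frac\eps3\Ball$ also assume
\begin{align}\label{eq:extra}
\lambda hK^2\le1/20,
\end{align}
which defines $\eps_1$.

\subsection{A hash of the disturbance history}

We group the disturbances into \emph{blocks}
\begin{align*}
\gamma(\tau)=(d(\tau h-1),\dots,d(\tau h-h)),\qquad\tau\ge1.
\end{align*}
The blocks form an alphabet $\Gamma$ of size $k=K^h$, and $0$ also denotes the all-zero block. Let $\ell\ge1$ be the least integer with $k^{\beta\ell}\ge T^4$. Then
\begin{align}\label{eq:ell}
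k^{\ell-1}<T^{4/\beta},\qquad \ell\le1+(4/\beta)\log_2T.
\end{align}

The \emph{windows} $\omega_1,\dots,\omega_T$ of a word $w\in\Gamma^T$ are the $T$ consecutive subwords of length $\ell$ of $0^{\ell-1}w$. We call $w$ \emph{admissible} if its windows are distinct and none equals $0^\ell$. This is a variant of the repeat-free words of coding theory \cite{repeatfree}. A table $g:\Gamma^\ell\to\{0,1\}$ defines the hash
\begin{align*}
p_g(w)=\sum_{\tau=1}^T g(\omega_\tau)\ \bmod P.
\end{align*}

The hash is computed by an automaton with state set $V=\Gamma^{\ell-1}\times\Zp$. A state $(b,p)$ consists of an \emph{address} and a \emph{phase}. Write $b\star\gamma$ for the last $\ell-1$ blocks of $b\gamma$, and define
\begin{align*}
\delta_g((b,p),\gamma)=(b\star\gamma,\ p').
\end{align*}
If $b\gamma\ne0^\ell$, then $p'=p+g(b\gamma)$. If $b\gamma=0^\ell$, the phase moves one step toward $0$ along a shortest arc of the cycle $\Zp$, with a fixed choice in case of a tie, and it stays put if $p=0$. Thus a long run of zeros resets the automaton. From $v_0=(0^{\ell-1},0)$, an admissible word $w$ leads to phase $p_g(w)$.

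\subsection{Encoding the hash in a safe set}

We first place the addresses in a space of fixed dimension, so that they are well separated and reading a block is a contraction.

\begin{lemma}\label{lem:embed}
There are $\rho\in(0,1)$ and $c=O(\beta^{-2}\log(1/\beta))$, depending only on $\beta$, and a map $a:\Gamma^{\ell-1}\to\R^c$ with $\|a(b)\|_1\le1$, such that $\Delta(b,b')=\|a(b)-a(b')\|_2^2$ satisfies
\begin{gather}
\Delta(b\star\gamma,b'\star\gamma)\le\rho\,\Delta(b,b'),\label{eq:contract}\\
\tfrac14(1-\rho)^2T^{-\beta/4}\le\Delta(b,b')\le1\quad\text{if }b\ne b'.\label{eq:sep}
\end{gather}
\end{lemma}

Let $m=c+2J+1$ and define $\varphi:V\to[-1,1]^{m-2}$ by
\begin{align*}
\varphi(b,p)=\big(a(b),\ \|a(b)\|_2^2,\ \zeta^p,\ \zeta^{2p},\dots,\zeta^{(J-1)p}\big).
\end{align*}
We write vectors of $\R^{m-2}$ accordingly as $y=(y_a,y_0,z_1,\dots,z_{J-1})$, and we call the $z_j\in\mathbb{C}$ the \emph{phase coordinates}.

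The safe set $S^g$ is the convex hull of the \emph{generators} $(x,u)$ given by
\begin{align}\label{eq:gen}
\begin{split}
x_i&=(\varphi(v_i),\bar d_{\gamma_i}),\qquad 1\le i\le h,\\
u&=(\varphi(\delta_g(v_h,\gamma)),0),
\end{split}
\end{align}
for all $v_1,\dots,v_h\in V$ and $\gamma=(\gamma_1,\dots,\gamma_h)\in\Gamma$. Put $Y=\CH(\varphi(V))$ and $\bar D=\CH\{\bar d_0,\dots,\bar d_{K-1}\}$. The state projection of $S^g$ is $(Y\times\bar D)^h$, and inputs in $Y\times\{0\}$ keep the state in this set. Hence
\begin{align}\label{eq:Z}
Z\subseteq(Y\times\bar D)^h\times(Y\times\{0\})\subseteq\Ball.
\end{align}

A point of $Y$ can be a mixture of automaton states in many ways, and a safe controller may switch between these mixtures at every step. The next proposition shows that it still cannot lose track of the hash. The reason is that a wrong address changes the phase only slightly, and the contraction \eqref{eq:contract} pays for that change.

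\begin{proposition}\label{prop:track}
Let $g$ be any table. Consider a trajectory of \eqref{eq:chain} that is safe for $S^g_\eps$, or safe for $S^g+\frac\eps3\Ball$ under \eqref{eq:extra}. Suppose its first $2T$ blocks are $0^Tw$, with $w$ admissible. Then the phase coordinates of $u(2Th)$ satisfy $|z_j|\le2$ and
\begin{align}\label{eq:track}
\sum_{j=1}^{J-1}\kappa_j\Re\big(z_j\zeta^{-jp_g(w)}\big)\ge\frac\beta2,
\end{align}
where $\kappa_j=2(J-j)/J^2$.
\end{proposition}

\subsection{Choosing the hash}

Set $R=\lfloor k^{\beta\ell}\rfloor$ and $f=\lfloor\beta T/\ell\rfloor$.

\begin{lemma}\label{lem:count}
There are at least $k^{T-2}$ admissible words. For any $\mathcal{G}\subseteq\Gamma^\ell$ with $|\mathcal{G}|\le RT$, at most $k^{3\beta T}$ admissible words have fewer than $f$ windows outside $\mathcal{G}$.
\end{lemma}

We choose $g$ at random, in the spirit of universal hashing \cite{carter}. Lemma~\ref{lem:count} supplies enough independence to handle exponentially many sets of words at once.

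\begin{lemma}\label{lem:hash}
Consider at most $k^T$ sets of admissible words, each of size at least $k^{4\beta T}$. There is a table $g$ such that $p_g$ maps every one of these sets onto $\Zp$.
\end{lemma}

For each initial state, a small machine confuses a large set of admissible words. Lemma~\ref{lem:hash} makes every phase occur in that set, and no single input satisfies \eqref{eq:track} for all phases. This is how Theorem~\ref{thm:lower} is proved.

\section{From Automata to Affine Parameterizations}\label{sec:affine}

The lifted sets of \cite{source} are described by linear inequalities because the input is linear in $\theta$. One could keep this feature and give up finite memory.

\begin{definition}[Affine parameterization]
An affine parameterization with $q$ parameters consists of arbitrary maps $\psi_0,\dots,\psi_q$ from finite disturbance words to $\R^m$. It defines the policies
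\begin{align*}
u(t)=\psi_0(d(0:t))+\sum_{i=1}^q\theta_i\psi_i(d(0:t)),\qquad\theta\in\R^q.
\end{align*}
\end{definition}

Examples are a Mealy machine with a given initial state, the eventually periodic inputs of \cite{closedform}, and affine \cite{goulart} or polynomial disturbance feedback with finitely many free coefficients.

\begin{theorem}\label{thm:affine}
The constants $m,\eps_0,\eps_1$ of Theorem~\ref{thm:lower} can be chosen so that the following also holds. For $0<\eps\le\eps_0$ and every affine parameterization with
\begin{align*}
q\le\exp\big(\eps^{-(1-\eta)}\big),
\end{align*}
the system $\Sigma_{m,h,K}$ has a polytopic safe set $S$ that satisfies Theorem~\ref{thm:lower}(a), but for which no pair $(x(0),\theta)$ makes all trajectories safe for $S_\eps$. If also $\eps\le\eps_1$, the same is true for $S+\frac\eps3\Ball$.
\end{theorem}

The proof combines Proposition~\ref{prop:track} with the standard fact that a subspace of small dimension cannot correlate with many nearly orthogonal vectors; see \cite{barron} for an argument of this type. For fixed $m,K,h$, the tree structure uses $\exp(O(1/\eps))$ parameters. So no power of $1/\eps$ below $1$ can replace this exponent in all fixed dimensions.

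\section{Conclusion}\label{sec:concl}

Under Assumptions~1 and~2, a machine that handles every feasible problem after an $\eps$-relaxation needs $K^{(1+o(1))h/\eps}$ states, and storing the last $\lceil h/\eps\rceil$ disturbances achieves this. To obtain a polynomial number of states or affine parameters, one must adapt the parameterization to the safe set or restrict the class of problems.

These are asymptotic worst-case statements. The hard safe sets are found by a probabilistic argument and couple states with inputs, and the number of inputs grows as $\eta\to0$. We do not settle the case of a single input or of box constraints. It is also open whether affine parameterizations can achieve $\exp(o(1/\eps))$ parameters in each fixed dimension.

\appendix

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $x_0\in C_{max}(S)$. By invariance there is a map $\Psi$ from nonempty words to $U$ such that the policy $u(t)=\Psi(d(0:t))$ is safe for $S$ from $x_0$. Start $\M_L$ at the empty word and choose $\theta$ so that
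\begin{align*}
u(t)=\frac1L\sum_{j=0}^{L-1}\Psi\big(d(\max\{0,t-j\}:t)\big).
\end{align*}
This is possible because the right side is a function of the word formed by the last $\min\{t+1,L\}$ letters.

For $0\le i<L$, let $r_i(t)=\max\{0,\,t-((t-i)\bmod L)\}$ and $u^i(t)=\Psi(d(r_i(t):t))$. Thus copy $i$ restarts $\Psi$ at the times congruent to $i$ modulo $L$. Let $x^i$ be the trajectory from $x_0$ under $u^i$ and the actual disturbances. Then $u$ is the average of the $u^i$, so by \eqref{eq:sys} the state $x$ is the average of the $x^i$. Every pair $(x^i(t),u^i(t))$ lies in $Z$.

Fix $t$ and $i$, and write $r=r_i(t)$. On $[r,t]$, copy $i$ applies the same inputs as the safe trajectory that starts from $x_0$ at time $r$. At time $t$ the two states differ by $A^{t-r}(x^i(r)-x_0)$. This vanishes if $r=0$ or $t-r\ge h$, and then $(x^i(t),u^i(t))\in S$. Otherwise $(t-i)\bmod L<h$, which holds for only $h$ indices $i$. By convexity, $(x(t),u(t))\in S_{h/L}$.
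\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Put $\rho=2^{-\beta^2/64}$. Let $c$ be the least positive integer for which $\mu=\rho^c/(1-\rho^c)$ satisfies
\begin{align*}
\mu\le\frac12,\qquad\Big(\frac{1+\mu}{1-\mu}\Big)^2\le\frac1\rho.
\end{align*}
Since $1-\rho$ is of order $\beta^2$, we have $c=O(\beta^{-2}\log(1/\beta))$.

Encode each block by $r_0=\lceil\log_2k\rceil\le2\log_2k$ bits. An address becomes a string $b_0\cdots b_{r-1}$, most recent block first, where $r=r_0(\ell-1)\le(8/\beta)\log_2T$ by \eqref{eq:ell}. With $e_0,\dots,e_{c-1}$ the standard basis of $\R^c$, define
\begin{align*}
a(b)=(1-\rho)\sum_{j=0}^{r-1}\rho^jb_j\,e_{j\bmod c}.
\end{align*}
Both $\|a(b)\|_1$ and $\|a(b)-a(b')\|_1$ are at most $1$, so $\Delta\le1$.

In each residue class modulo $c$ in which $b$ and $b'$ differ, take the smallest index $j$ where they differ. Let $E(b,b')$ be the sum of $(1-\rho)^2\rho^{2j}$ over these indices. Within a class, the later terms of $a(b)-a(b')$ total at most $\mu$ times the first in absolute value. Hence
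\begin{align*}
(1-\mu)^2E\le\Delta\le(1+\mu)^2E.
\end{align*}
Appending the same block to both addresses increases each differing index by $r_0\ge1$ and discards those that reach $r$ or more. Therefore $E(b\star\gamma,b'\star\gamma)\le\rho^2E(b,b')$, and the choice of $c$ gives \eqref{eq:contract}. If $b\ne b'$, then $E\ge(1-\rho)^2\rho^{2r}\ge(1-\rho)^2T^{-\beta/4}$, which gives \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Write $\delta=\delta_g$.

\emph{Step 1: Affine potentials.} The normalized Fej\'er kernel is
\begin{align*}
\kappa(p)=\Big|\frac1J\sum_{j=0}^{J-1}\zeta^{jp}\Big|^2=\beta+\sum_{j=1}^{J-1}\kappa_j\cos\frac{2\pi jp}{P}.
\end{align*}
It takes values in $[0,1]$, and $\sum_j\kappa_j=1-\beta$. The cosine expansion and $|\sin jx|\le j|\sin x|$ give
\begin{align}\label{eq:fejer}
\begin{split}
|\kappa(p+1)-\kappa(p)|&\le2\pi J/P,\\
1-\kappa(p)&\le2J^2\sin^2(\pi p/P).
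\end{split}
\end{align}
For $v^*=(b^*,p^*)\in V$, define affine functions of $y$ by
\begin{align*}
H_{b^*}(y)&=y_0-2\langle y_a,a(b^*)\rangle+\|a(b^*)\|_2^2,\\
W_{v^*}(y)&=1-\beta-\sum_j\kappa_j\Re(z_j\zeta^{-jp^*})+\lambda H_{b^*}(y),\\
G(y)&=\tfrac12(1-\Re z_1)+\lambda H_{0^{\ell-1}}(y).
\end{align*}
We call $G$ and the $W_{v^*}$ \emph{potentials}, and we abbreviate $F(\varphi(v))$ to $F(v)$. Then
\begin{align*}
W_{v^*}(b,p)&=1-\kappa(p-p^*)+\lambda\Delta(b,b^*),\\
G(b,p)&=\sin^2(\pi p/P)+\lambda\Delta(b,0^{\ell-1}).
\end{align*}
So on $Y$ every potential takes values in $[0,1+\lambda]$, each $H_{b^*}$ is nonnegative, and $W_{v_0}\le2J^2G$ by \eqref{eq:fejer}. With respect to $\|\cdot\|_\infty$, each $H_{b^*}$ is $3$-Lipschitz. Each potential therefore has Lipschitz constant at most $\sqrt2+3\lambda\le1.45$.

\emph{Step 2: Inequalities on $V$.} We claim that for all $v=(b,p)\in V$,
\begin{align}
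W_{\delta(v^*,\gamma)}(\delta(v,\gamma))&\le W_{v^*}(v)\quad\text{if }b^*\gamma\ne0^\ell,\label{eq:V1}\\
G(\delta(v,0))&\le(1-4/P^2)\,G(v).\label{eq:V2}
\end{align}
For $b\ne b'$ and large $T$, \eqref{eq:sep} and $P\ge T^\beta$ give
\begin{align}\label{eq:pay}
\lambda(1-\rho)\Delta(b,b')\ge\tfrac14(1-\rho)^3T^{-3\beta/4}\ge\frac{4\pi J}{P}.
\end{align}

Consider \eqref{eq:V1}. If $b=b^*$, both phases advance by $g(b\gamma)$ and the addresses remain equal, so equality holds. If $b\ne b^*$, each phase moves by at most one step, so the kernel term grows by at most $4\pi J/P$. By \eqref{eq:contract} and \eqref{eq:pay}, the address term falls by at least that much.

Consider \eqref{eq:V2}. If $b\ne0^{\ell-1}$, the sine term grows by at most $\pi/P$ and the address term falls by at least $4\pi J/P$. The net decrease is at least $8/P^2$, which suffices because $G(v)\le2$. If $v=v_0$, both sides vanish. In the remaining case, $b=0^{\ell-1}$ and $p$ is at cyclic distance $j$ from $0$, with $1\le j\le P/2$. Then $G(v)\le1$, and the decrease is
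\begin{align*}
\sin\frac{(2j-1)\pi}{P}\,\sin\frac\pi P\ge\sin^2\frac\pi P\ge\frac4{P^2}.
\end{align*}
This proves the claim.

Finally, the phases of $\delta(v,\gamma)$ and $\delta(v,\gamma')$ are at most two steps apart. So every potential $F$ satisfies
\begin{align}\label{eq:V3}
|F(\delta(v,\gamma))-F(\delta(v,\gamma'))|\le\frac{4\pi J}P+\lambda\le2\lambda.
\end{align}

\emph{Step 3: Transfer to safe trajectories.} Let $y(\tau)$ be the first $m-2$ coordinates of $u(\tau h)$. Under either relaxation, $y(\tau)$ is within distance $\eps$ of $Y$ in $\|\cdot\|_\infty$. Fix $\tau\ge1$ and put $\gamma=\gamma(\tau)$. Suppose that potentials $F,F'$ and a number $\alpha\in[0,1]$ satisfy $F'(\delta(v,\gamma))\le\alpha F(v)$ for all $v\in V$. We claim that
\begin{align}\label{eq:step}
F'(y(\tau))\le\alpha F(y(\tau-1))+(1+\lambda)\eps.
\end{align}
By \eqref{eq:chain}, $x_i(\tau h)=u(\tau h-i)+(0,\bar d_{\gamma_i})$. In particular, the first $m-2$ coordinates of $x_h(\tau h)$ are $y(\tau-1)$.

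Suppose first that the trajectory is safe for $S^g_\eps$. By \eqref{eq:Z}, the last two coordinates of every input vanish. So those of $x_i(\tau h)$ equal $\bar d_{\gamma_i}$, which is an extreme point of $\bar D$. Write $(x(\tau h),u(\tau h))$ as $1-\eps$ times a convex combination of generators plus $\eps$ times a point of $Z$. By extremality, every generator of positive weight has block $\gamma$. Hence there are convex weights $\nu_v$ and points $y',y''\in Y$ with
\begin{align*}
y(\tau-1)&=(1-\eps)\textstyle\sum_v\nu_v\varphi(v)+\eps y',\\
y(\tau)&=(1-\eps)\textstyle\sum_v\nu_v\varphi(\delta(v,\gamma))+\eps y''.
\end{align*}
Now \eqref{eq:step} follows from $F(y')\ge0$ and $F'(y'')\le1+\lambda$.

Suppose next that the trajectory is safe for $S^g+\sigma\Ball$, with $\sigma=\eps/3$. Choose a convex combination $(\hat x,\hat u)$ of generators within distance $\sigma$ of $(x(\tau h),u(\tau h))$. The last two coordinates of every input are at most $\sigma$ in absolute value. So the last two coordinates of $\hat x_i$ are within $2\sigma$ of $\bar d_{\gamma_i}$, and the function $1-\langle\bar d_{\gamma_i},\cdot\rangle$ is at most $2\sqrt2\sigma$ there. This function vanishes at $\bar d_{\gamma_i}$ and is at least $2\sin^2(\pi/K)\ge8/K^2$ at the other vertices of $\bar D$. Summing over $i$, the generators whose block is not $\gamma$ have total weight at most $hK^2\sigma$. Apply \eqref{eq:V3} to these generators, and apply the Lipschitz bound to $F$ and $F'$. This gives
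\begin{align*}
F'(y(\tau))\le\alpha F(y(\tau-1))+(2.9+2\lambda hK^2)\sigma.
\end{align*}
By \eqref{eq:extra}, the last term is at most $\eps$, so \eqref{eq:step} holds again.

\emph{Step 4: Reset and tracking.} During the first $T$ blocks, \eqref{eq:V2} and \eqref{eq:step} apply. Since $G(y(0))\le3$ and $\eps\le1/T$,
\begin{align*}
G(y(T))\le3e^{-4T/P^2}+\frac{(1+\lambda)P^2}{4T}=o(1).
\end{align*}
Since $W_{v_0}\le2J^2G$ on $Y$ and $y(T)$ is within $\eps$ of $Y$, we obtain $W_{v_0}(y(T))\le o(1)$.

Run $\delta$ on $w$ from $v_0$, and let $v^*=(b^*,p_g(w))$ be the final state. No window of $w$ equals $0^\ell$. Hence \eqref{eq:V1} and \eqref{eq:step}, with $\alpha=1$, apply to each of the next $T$ blocks, and
\begin{align*}
W_{v^*}(y(2T))\le o(1)+(1+\lambda)\eps T\le1-2\beta+o(1).
\end{align*}
Also $H_{b^*}(y(2T))\ge-3\eps$. By the definition of $W_{v^*}$, the left side of \eqref{eq:track} is at least $\beta-o(1)\ge\beta/2$. Lastly, $|z_j|\le1+\sqrt2\eps\le2$.
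\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix a nonzero first block of $w$ and choose the others independently and uniformly. Put $\omega_0=0^\ell$. The words $\omega_0,\dots,\omega_\ell$ are distinct because they have different numbers of leading zeros. For $\tau>\ell$ and $0\le\tau'<\tau$, the equality $\omega_\tau=\omega_{\tau'}$ requires each of $\ell$ successive random blocks to match an earlier block. It therefore has probability $k^{-\ell}$. So $w$ fails to be admissible with probability at most $T^2k^{-\ell}\le1/2$. This leaves at least $k^{T-1}/2\ge k^{T-2}$ admissible words.

For the second claim, cut $w$ into $\lfloor T/\ell\rfloor$ pieces of length $\ell$ and a shorter remainder. The pieces are distinct windows, so at most $f-1$ of them lie outside $\mathcal{G}$. The word is determined by the positions of those pieces, the contents of all pieces, and the remainder. The number of possibilities is at most
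\begin{align*}
2^{T/\ell}(RT)^{T/\ell}k^{\ell(f-1)}k^\ell\le(2RT)^{T/\ell}k^{\beta T}.
\end{align*}
Since $R\le k^{\beta\ell}$ and $2T\le T^4\le k^{\beta\ell}$, this is at most $k^{3\beta T}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let the entries of $g$ be independent fair bits, and put $\xi=\exp(-T^{1-3\beta})$. If $\Lambda$ is a sum of at least $f$ distinct entries with signs $\pm1$, then for $1\le j<P$,
\begin{align}\label{eq:bias}
|\mathbb{E}\,\zeta^{j\Lambda}|\le\cos^f(\pi/P)\le e^{-2f/P^2}\le\xi.
\end{align}
The last inequality holds for large $T$ by \eqref{eq:ell} and $P\le2T^\beta$. By Fourier inversion on $\Zp$, $\Lambda$ takes each residue with probability at least $(1-P\xi)/P\ge1/(2P)$.

Fix one of the given sets. By Lemma~\ref{lem:count}, we can successively choose words $w^1,\dots,w^R$ in it, independently of $g$, so that each has at least $f$ windows occurring in none of its predecessors. Condition on the entries of $g$ at the windows of $w^1,\dots,w^{i-1}$. This fixes the hashes of those words, while $p_g(w^i)$ still takes each value with probability at least $1/(2P)$. So a given phase is missed by all $R$ words with probability at most $e^{-R/(2P)}$.

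Since $k^{\beta\ell/2}\ge T^2$ and $k^{\beta\ell/2}\ge\frac\beta2\ln k$, we have $R\ge\frac\beta4T^2\ln k$. A union bound over the sets and the phases bounds the failure probability by
\begin{align*}
P\exp\Big(\Big(T-\frac{\beta T^2}{8P}\Big)\ln k\Big).
\end{align*}
For large $T$ this is less than $1$, uniformly in $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first prove (a) for every $S^g$. Let $\M'$ have the states $(v_1,\dots,v_h;\gamma)\in V^h\times\Gamma$. With $v'=\delta_g(v_h,\gamma)$, it outputs $(\varphi(v'),0)$, and on the letter $i$ it moves to
\begin{align*}
(v',v_1,\dots,v_{h-1};\ i,\gamma_1,\dots,\gamma_{h-1}).
\end{align*}
Start the system at the state $x$ that \eqref{eq:gen} associates with the initial state of $\M'$. Then every pair $(x(t),u(t))$ is a generator. The machine has $(K|V|)^h$ states, and $|V|\le T^{4J+1}\le\eps^{-37/\eta}$ by \eqref{eq:ell}. The inclusion $Z\subseteq\Ball$ is \eqref{eq:Z}.

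We now choose $g$. Since $\eta\ge8\beta$ and $T\ge(1-3\beta)/\eps$ for small $\eps$,
\begin{align*}
|Q|\le k^{(1-8\beta)T/(1-3\beta)}\le k^{(1-5\beta)T}.
\end{align*}
For each $s\in Q$, group the admissible words $w$ by the state that $\M$ reaches from $s$ on the disturbances with blocks $0^Tw$. Let $\mathcal{F}_s$ be a largest group. By Lemma~\ref{lem:count},
\begin{align*}
|\mathcal{F}_s|\ge k^{T-2}/|Q|\ge k^{5\beta T-2}\ge k^{4\beta T}.
\end{align*}
Lemma~\ref{lem:hash} gives one table $g$ with $p_g(\mathcal{F}_s)=\Zp$ for all $s\in Q$. Take $S=S^g$.

Suppose that (b) or (c) fails. Then some $x(0)$, $\theta$ and $s(0)=s$ make all trajectories safe for the corresponding relaxed set. Apply the blocks $0^Tw$ with $w\in\mathcal{F}_s$, followed by the letter $d(2Th)=0$. The input $u(2Th)$ is the same for all these $w$. By Proposition~\ref{prop:track}, its phase coordinates satisfy
\begin{align*}
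\sum_{j=1}^{J-1}\kappa_j\Re(z_j\zeta^{-jp})\ge\frac\beta2\quad\text{for every }p\in\Zp.
\end{align*}
Since $1\le j<P$, the left side has average zero over $p$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Let $\xi$ be as in \eqref{eq:bias}, and put $I=\lfloor1/\xi\rfloor$. Choose admissible words $w^1,\dots,w^I$ such that, whenever $i<i'$, the word $w^{i'}$ has at least $f$ windows that do not occur in $w^i$. This can be done greedily. By Lemma~\ref{lem:count}, each chosen word excludes at most $k^{3\beta T}$ candidates, and $Ik^{3\beta T}<k^{T-2}$ for large $T$.

For a uniformly random table $g$ and $1\le j<J$, let
\begin{align*}
\chi_j=\big(\zeta^{jp_g(w^i)}\big)_{i=1}^I\in\mathbb{C}^I.
\end{align*}
For $i\ne i'$, the difference $p_g(w^i)-p_g(w^{i'})$ is a signed sum of at least $f$ distinct entries of $g$, modulo $P$. By \eqref{eq:bias}, the Hermitian matrix $\mathbb{E}\,\chi_j\chi_j^*$ has off-diagonal entries of modulus at most $\xi$. Its diagonal entries equal $1$, so its spectral norm is at most $1+I\xi\le2$.

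Let $\mathbf z_j(\theta)\in\mathbb{C}^I$ list the $j$-th phase coordinate of $u(2Th)$ under the blocks $0^Tw^i$ followed by the letter $0$, for $i=1,\dots,I$. As $\theta$ varies, $\mathbf z_j(\theta)$ stays in a complex subspace of dimension at most $q+1$ that does not depend on $g$. Let $\Pi_j$ be the orthogonal projection onto this subspace. Then
\begin{align*}
\mathbb{E}\|\Pi_j\chi_j\|_2^2=\operatorname{tr}\big(\Pi_j\,\mathbb{E}\,\chi_j\chi_j^*\big)\le2(q+1).
\end{align*}
By Jensen's inequality and $\sum_j\kappa_j\le1$, some table $g$ satisfies
\begin{align*}
\sum_j\kappa_j\|\Pi_j\chi_j\|_2\le\sqrt{2(q+1)}.
\end{align*}
Take $S=S^g$, which satisfies Theorem~\ref{thm:lower}(a) as shown above.

Suppose that some $(x(0),\theta)$ makes all trajectories safe for one of the two relaxed sets. Proposition~\ref{prop:track} gives $\|\mathbf z_j(\theta)\|_2\le2\sqrt I$. Summing \eqref{eq:track} over the $I$ words,
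\begin{align*}
\frac{\beta I}2\le\sum_j\kappa_j|\langle\mathbf z_j(\theta),\Pi_j\chi_j\rangle|\le2\sqrt{2I(q+1)}.
\end{align*}
Thus $q+1\ge\frac{\beta^2}{32}\lfloor\exp(T^{1-3\beta})\rfloor$. Since $T\ge1/(2\eps)$ and $3\beta<\eta$, this contradicts $q\le\exp(\eps^{-(1-\eta)})$ once $\eps$ is small in terms of $\eta$.
\end{proof}

\end{document}
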